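# Large deviations and switching times in the joint limit of weak noise and slow feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a fast variable on a torus of any dimension, driven by additive noise of intensity $D$ and coupled to one noise-free slow variable that adapts at rate $\varepsilon$. The two parameters tend to zero together. We assume that the recurrent states of the fast flow are finitely many hyperbolic equilibria and cycles, except at finitely many simple bifurcations where the slow drifts do not vanish. For $D/\varepsilon\to\kappa<\infty$ we prove a large deviation principle that holds across these bifurcations. Its rate is the sum of the barriers for jumps between fast states, plus $\kappa$ times the integral of the positive Lyapunov exponents along the unstable ones. We obtain two Arrhenius laws for escape from a single nondegenerate well of the slow dynamics. If unstable branches lead out of the well and $0<\kappa<\infty$, the exponent has order $1/D$ and is given by a shortest path on the bifurcation diagram. If all fast states oppose the escape somewhere, it has order $1/(\varepsilon D)$, whatever the ratio of the parameters. For the active rotator with adaptive feedback we express the exponents by quadratures, and show that a phase shift in the feedback can turn one law into the other.

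> A neuron or a laser with slow feedback can switch at random between rest and oscillation. Weak noise and slow adaptation both make such switches rare, and the classical theories take one of these limits at a time. In applications the two small parameters are often comparable. For systems with one slow variable and simple fast dynamics, we determine what a rare event costs in that situation. The noise can move the fast variable to another state, and it can keep the fast variable on an unstable state while the slow variable drifts. These two costs are of the same order, and together they give the exponential rate of the event.

## I. Introduction

Many excitable systems with slow recovery or control have the form

$$dx=f(x,\mu)\,dt+\sqrt D\,dW,\qquad d\mu=\varepsilon\,g(x,\mu)\,dt, \tag{1}$$

where $W$ is a standard Wiener process. A basic example is the active rotator with low-pass filtered feedback, for which $x=\varphi$ is a phase and

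$$f=I_0+\mu-\sin\varphi,\qquad g=-\mu+\eta(1-\sin\varphi). \tag{2}$$

Franović, Yanchuk, Eydam, Bačić and Wolfrum [1] reduced this model to a slow equation. They used adiabatic elimination where the phase rests and averaging where it rotates. They also observed stochastic bursting, that is, random switching between the two regimes. They left open the rigorous treatment of the passage between the regimes, and the limiting behavior of the trajectories and their fluctuations. Their bursting example has $\varepsilon=0.005$ and $D=0.008$, so neither parameter is small compared with the other.

Freidlin–Wentzell theory [2] describes rare events as $D\to0$ at fixed $\varepsilon$. The large deviation theory of averaging [2–4] treats $\varepsilon\to0$ at fixed $D$. For the joint limit, there are sample path estimates near slow manifolds and bifurcations [5], and a description of limit points when the noise vanishes slowly [6]. The closest large deviation result is that of Budhiraja and Zoubouloglou [7]. It concerns a fast variable relaxing to a stable equilibrium, at the leading scale, which for (1) is $1/(\varepsilon D)$. On that scale, following an unstable branch would cost nothing.

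For frozen $\mu$ the finer scales are understood. Kifer [8] related the rate of escape from a hyperbolic set to its expansion, and the several scales in the rate function of occupation measures are studied in [9,10]. With a moving slow variable, unstable branches are known to matter. Börner et al. [11] found that transition paths in multiscale systems depart from the Freidlin–Wentzell prediction, and proposed an Onsager–Machlup correction. Yanchuk et al. [12] showed that exponentially narrow parts of a basin can extend along unstable branches, in particular for a rotator with phase-shifted feedback. We know of no earlier large deviation principle for the joint limit that accounts for these branches and for the bifurcations that connect them.

In Sec. II we describe the possible limits of trajectories, which we call itineraries. In Sec. III we prove the large deviation principle for $D/\varepsilon\to\kappa<\infty$, under hypotheses (H1) and (H2) on the fast flow (Theorem 1). Section IV contains the two Arrhenius laws for a single well (Theorems 2 and 3) and their application to the rotator. In the bistable range of (2), both switching times have the form $\exp[S/(\varepsilon D)]$ to logarithmic accuracy. With a phase shift, suitable gains and $0<\kappa<\infty$, the time to leave the rest state is instead $\exp[V/D+\Lambda/\varepsilon]$.

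## II. Slow-fast structure of the noise-free system

Throughout, $x\in\mathbb T^d$, the functions $f,g$ are smooth, and $\mu$ lies in a compact interval $\mathcal I$ at whose ends $g$ points strictly inward. The slow time is $s=\varepsilon t$, and a prime denotes $d/ds$. The operators $\nabla$ and $\Delta$ act on $x$. Limits are taken along sequences $(\varepsilon_n,D_n)\to0$, and we often omit the index.

### A. Blocks of the layer equation

For fixed $\mu$, the layer equation is

$$\dot x=f(x,\mu). \tag{3}$$

An $r$-pseudo-orbit is a sequence in which each point is within $r$ of the time-one image of its predecessor. The chain recurrent set $R_\mu$ consists of the points that lie on a closed $r$-pseudo-orbit for every $r>0$. It is compact and invariant, contains all limit sets, carries all invariant probability measures, and is upper semicontinuous in $\mu$ [13]. We call its connected components the *blocks over* $\mu$.

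**(H1)** There are finitely many blocks over each $\mu$. Outside a finite set $\Sigma$ in the interior of $\mathcal I$, each is a hyperbolic equilibrium or a hyperbolic periodic orbit. Over $\Sigma$, each is an equilibrium, a periodic orbit, or an equilibrium with one homoclinic orbit.

Every block $K$ thus has a unique invariant probability measure $\nu_K$. Its *drift* is

$$G(K)=\int g(x,\mu)\,\nu_K(dx).$$

A block over $\Sigma$ is *passable* if it is asymptotically stable, or if it contains an equilibrium or periodic orbit that continues smoothly to all nearby parameters. It is *one-sided* if it has a neighborhood that is free of chain recurrent points for nearby parameters on one side.

**(H2)** Over each $\mu\in\Sigma$, all blocks have nonzero drift. All of them are passable, with at most one exception, which is one-sided.

Folds of equilibria or cycles give one-sided blocks. Hopf and period-doubling bifurcations, homoclinic loops of a hyperbolic saddle, and saddle-nodes on an attracting invariant circle give passable ones.

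Over an interval free of $\Sigma$, the blocks form finitely many smooth *branches*. This follows from upper semicontinuity, because a hyperbolic orbit persists and is the only invariant set nearby. For these blocks, let $\lambda(K)$ be the sum of the positive Lyapunov exponents, counted with multiplicity. It vanishes exactly when $K$ is attracting.

We regard blocks as subsets of $\mathbb T^d\times\mathcal I$, and write $K_j\to K$ if every neighborhood of $K$ eventually contains $K_j$. Every sequence of blocks has a convergent subsequence. By the uniqueness of $\nu_K$, the drift $G$ is continuous under this convergence.

### B. Itineraries and their action

The Freidlin–Wentzell barrier of the layer equation is

$$V_\mu(x,y)=\inf\Big\{\tfrac12\int_0^{t}|\dot\gamma-f(\gamma,\mu)|^2:\ t>0,\ \gamma(0)=x,\ \gamma(t)=y\Big\}.$$

It satisfies the triangle inequality and $V_\mu(x,y)\le C|x-y|$, and it is jointly upper semicontinuous. It vanishes between any two points of one block, so $V(K,K')$ is well defined for blocks over the same $\mu$.

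An *itinerary* on $[0,T]$ is a Lipschitz function $m(s)$, together with blocks $K(s)$ over $m(s)$, such that the one-sided limits $K(s\pm)$ exist everywhere and

$$m'(s)=G(K(s))\quad\text{for almost every }s.$$

By (H2), an itinerary meets $\Sigma$ at isolated times, hence finitely often. Its jumps can accumulate only at those times. Between jumps it follows a branch, stable or not.

For an itinerary started at $(x_0,\mu_0)$ we require $m(0)=\mu_0$ and put $K(0-)=x_0$. Its *action* is

$$\mathcal A_\kappa=\sum_{0\le s<T}V\big(K(s-),K(s+)\big)+\kappa\int_0^T\lambda(K(s))\,ds. \tag{4}$$

### C. Weakly perturbed orbits

Consider continuous paths $(x_n,\mu_n)$ on intervals $[0,t_n]$ such that

$$x_n(t)=x_n(0)+\int_0^t\big[f(x_n,\mu_n)+u_n\big]+w_n(t).$$

We call them *weakly perturbed* if the energies $\mathcal E_n=\frac12\int|u_n|^2dt$ are bounded and $\sup_{|t-t'|\le1}|w_n(t)-w_n(t')|\to0$.

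**Lemma 1.** *Under (H1), weakly perturbed paths have the following properties.*

*(a) For every $\bar\mu$ and $\delta>0$ there is $r>0$ such that, if $|\mu_n-\bar\mu|\le r$, the number of intervals $[k,k+1]$ on which $x_n$ leaves the $\delta$-neighborhood of $R_{\bar\mu}$ is bounded in $n$.*

*(b) If $\mu_n\to\bar\mu$ uniformly, $x_n(0)\to x$ and $x_n(t_n)\to y$, then $\liminf\mathcal E_n\ge V_{\bar\mu}(x,y)$. In particular, $V$ is jointly continuous.*

*(c) Let $t_n=T/\varepsilon$ and $\dot\mu_n=\varepsilon g(x_n,\mu_n)$. Along a subsequence, $\mu_n(s/\varepsilon)$ converges uniformly to some $m(s)$, and the occupation measures $ds\,\delta_{x_n(s/\varepsilon)}$ converge to $ds\,\nu_s$. For almost every $s$, the measure $\nu_s$ is invariant for (3) at $m(s)$, and $m'=\int g\,d\nu_s$.*

*Proof.* By Gronwall's inequality, on a unit interval $x_n$ differs from the layer orbit at $\bar\mu$ by at most

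$$C\sup|\mu_n-\bar\mu|+C\|u_n\|_{L^2}+o(1), \tag{5}$$

where the norms are taken on that interval.

(a) Let $Y$ be the set of points whose orbit at $\bar\mu$ leaves the open $\delta/2$-neighborhood of $R_{\bar\mu}$ within unit time. It is compact and disjoint from $R_{\bar\mu}$. Hence, for some $\rho>0$, no closed $\rho$-pseudo-orbit meets $Y$. Cover $Y$ by finitely many sets of diameter less than $\rho/2$. A $\rho/2$-pseudo-orbit visits each of them at most once.

For small $r$ and large $n$, the error (5) is below $\min(\rho,\delta)/2$, except on intervals carrying a fixed positive amount of energy. There are boundedly many such intervals. Between two of them, the sequence $x_n(k)$ visits $Y$ boundedly often.

(b) Choose disjoint closed $\delta$-neighborhoods of the $N$ blocks over $\bar\mu$. Follow $x_n$ until it first meets one of them, skip to its last visit there, and repeat. At most $N+1$ pieces remain, and by (a) their durations are bounded. Along a subsequence the pieces converge uniformly and their controls converge weakly in $L^2$. Each skip can be bridged at cost $C\delta$. Thus $V_{\bar\mu}(x,y)\le\liminf\mathcal E_n+CN\delta$, and we let $\delta\to0$.

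(c) This is the argument of Artstein and Vigodner [14]. The limits exist by compactness. For $0\le\theta\le1$, compare $x_n(t+\theta)$ with the time-$\theta$ image of $x_n(t)$ under (3) at $\mu_n(t)$. By (5), their distance tends to zero on average over $t$. A time shift by $\theta$ does not change the limit measure, so $\nu_s$ is invariant. The equation for $m$ follows by passing to the limit in its integral form. ∎

## III. Large deviations of the dynamics with noise

Write $m_n(s)=\mu(s/\varepsilon_n)$ for the slow component of (1).

**Theorem 1.** *Assume (H1) and (H2). Let $\varepsilon,D\to0$ with $D/\varepsilon\to\kappa\in[0,\infty)$, and let the initial points converge to $(x_0,\mu_0)$ with $\mu_0\notin\Sigma$. For $m\in C[0,T]$, let $J_\kappa(m)$ be the infimum of (4) over the itineraries started at $(x_0,\mu_0)$ with slow component $m$, where $\inf\emptyset=\infty$. Then $J_\kappa$ has compact level sets, and for every Borel set $E\subset C[0,T]$,*

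$$-\inf_{E^\circ}J_\kappa\le\liminf D\log\mathbb P(m_n\in E)\le\limsup D\log\mathbb P(m_n\in E)\le-\inf_{\overline E}J_\kappa .$$

For $\kappa>0$, an itinerary of zero action follows only attracting branches. Typical trajectories are therefore described by adiabatic elimination on stable equilibria and by averaging on stable cycles, joined at the bifurcations. The theorem also gives the exponential rate of any departure from this description. A canard, that is, a stretch along an unstable branch, contributes $\varepsilon^{-1}\int\lambda\,ds$ to the exponent.

The proof follows the control approach to large deviations [15]. We use two facts about relative entropy with respect to Wiener measure $\mathbb P$ [16].

* If $\mathrm{Ent}(\mathbb Q|\mathbb P)<\infty$, there is an adapted $u$ such that $B=W-D^{-1/2}\int u\,dt$ is a $\mathbb Q$-Brownian motion and $\mathbb E_{\mathbb Q}\frac12\int|u|^2=D\,\mathrm{Ent}(\mathbb Q|\mathbb P)$.
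* For any Brownian motion $B$ and adapted $u$, the law $\mathbb Q$ of $B+D^{-1/2}\int u\,dt$ satisfies $D\,\mathrm{Ent}(\mathbb Q|\mathbb P)\le\mathbb E\frac12\int|u|^2$.

In both cases $dx=(f+u)\,dt+\sqrt D\,dB$. Since $1/\varepsilon=O(1/D)$, the Gaussian tail bound gives

$$\sup\big\{\sqrt D\,|B_t-B_{t'}|:\ t,t'\le T/\varepsilon,\ |t-t'|\le1\big\}\le D^{1/4} \tag{6}$$

with probability tending to one.

The Lyapunov exponents enter through the following functions, which are constructed in Appendix A.

**Lemma 2.** *Let $K$ be a block over a point outside $\Sigma$, and let $\delta>0$. There are $\alpha>0$ and smooth functions $\Psi_\pm\ge0$ on a neighborhood of $K$ in $\mathbb T^d\times\mathcal I$ that vanish on the branch of $K$ and satisfy*

$$f\cdot\nabla\Psi_-\ge\tfrac{1+\alpha}2|\nabla\Psi_-|^2,\qquad f\cdot\nabla\Psi_+\le\tfrac12|\nabla\Psi_+|^2-\alpha\Psi_+ . \tag{7}$$

*The function $\Psi_+$ is comparable to the squared distance from the branch. For all nearby blocks $K'$ of the branch,*

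$$\Big|\tfrac12\int\Delta\Psi_\pm\,d\nu_{K'}-\lambda(K')\Big|\le\delta. \tag{8}$$

All first derivatives of $\Psi_\pm$, including $\partial_\mu\Psi_\pm$, vanish on the branch.

### A. Upper bound: extracting an itinerary

**Proposition 1.** *Assume (H1), (H2) and $D/\varepsilon\to\kappa<\infty$. Let the initial points converge to any $(x_0,\mu_0)$. Let $E_n$ be events on $[0,T/\varepsilon]$ with $\limsup(-D\log\mathbb P(E_n))<c$. Then, along a subsequence, there are sample paths in $E_n$ that converge to an itinerary started at $(x_0,\mu_0)$ with $\mathcal A_\kappa\le c$. The convergence is that of Lemma 1(c), with $\nu_s=\nu_{K(s)}$.*

*Proof. Step 1: choice of the paths.* Let $\mathbb Q=\mathbb P(\,\cdot\,|E_n)$. Its entropy is $-\log\mathbb P(E_n)$. By Markov's inequality, the associated control has energy at most $c$ with $\mathbb Q$-probability bounded away from zero.

Choose a countable family of pairs $(\Psi,\alpha)$, with $\Psi=\Psi_-$ from Lemma 2, that serves every block outside $\Sigma$ and every rational $\delta$. After shrinking their neighborhoods, extend these functions smoothly to the whole space. For one pair, put $M=\sqrt D\int\nabla\Psi\cdot dB$. By the exponential martingale inequality, for integers $k<l$ the bound

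$$M_l-M_k\ge-\frac\alpha2\int_k^l|\nabla\Psi|^2dt-\sqrt D \tag{9}$$

fails with probability at most $e^{-\alpha/\sqrt D}$. There are only $O(D^{-2})$ pairs $k,l$.

A diagonal argument now gives paths in $E_n$ that have energy at most $c$, satisfy (6), and eventually satisfy (9) and Itô's formula for each member of the family. They are weakly perturbed. Pass to a subsequence as in Lemma 1(c), along which the measures $\frac12|u_n|^2dt$, transported to slow time, also converge. Their limit $e$ is a measure on $[0,T]$ of mass at most $c$.

*Step 2: the limit is an itinerary.* Fix $s_0<T$ and disjoint small closed neighborhoods of the blocks over $m(s_0)$. Apply Lemma 1(a) just to the right of $s_0$. Along a further subsequence, the exceptional unit intervals converge in slow time to finitely many points. Thinning once more, we find $h>0$ and a block $K(s_0+)$ with this property: on each compact subinterval of $(s_0,s_0+h)$, the paths eventually stay in the chosen neighborhood of $K(s_0+)$.

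That neighborhood carries $\nu_s$ for almost every $s\in(s_0,s_0+h)$. So $K(s_0+)$ depends neither on the neighborhoods nor on the further subsequence. We define $K(s_0-)$ in the same way.

If $m(s_0)\in\Sigma$, then $m'(s)\to G(K(s_0\pm))\ne0$ as $s\to s_0\pm$, so there are finitely many such times. If $m(s_0)\notin\Sigma$, the only block in the neighborhood is the continuation of $K(s_0\pm)$, and $\nu_s$ is its invariant measure. Hence $K(s):=K(s+)$ defines an itinerary, with $\nu_s=\nu_{K(s)}$ almost everywhere.

*Step 3: atoms of $e$.* By the convergence of the occupation measures, there are times $t_n^-<t_n^+$ with $\varepsilon t_n^\pm\to s_0$ at which $x_n$ approaches $K(s_0\pm)$. For $s_0=0$ we take $t_n^-=0$. Lemma 1(b) gives

$$e(\{s_0\})\ge V\big(K(s_0-),K(s_0+)\big).$$

*Step 4: density of $e$.* Let $m(s_0)\notin\Sigma$, and take $\Psi$ from the family for $K(s_0+)$ and a given $\delta$. Apply Step 2 with a neighborhood in which (7) holds. Let $k<l$ be integers whose slow times converge to points $s_1<s_2$ of $(s_0,s_0+h)$. Itô's formula, (7) and (9) yield

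$$\Psi\big|_k^l\ge\int_k^l\Big[\tfrac12|\nabla\Psi|^2+u\cdot\nabla\Psi+\tfrac D2\Delta\Psi+\varepsilon g\,\partial_\mu\Psi\Big]dt-\sqrt D .$$

The first two terms of the integrand sum to at least $-\frac12|u|^2$. Therefore

$$\frac12\int_k^l|u|^2dt\ge\int_k^l\Big[\tfrac D2\Delta\Psi+\varepsilon g\,\partial_\mu\Psi\Big]dt-\Psi\big|_k^l-\sqrt D .$$

By Lemma 1(a), we can choose $k,l$ so that the boundary term tends to zero. The integral of $\varepsilon g\,\partial_\mu\Psi$ tends to zero, because $\partial_\mu\Psi$ vanishes on the branch. By (8),

$$e([s_1,s_2])\ge\kappa\int_{s_1}^{s_2}\big(\lambda(K(s))-\delta\big)\,ds .$$

Let $s_1\downarrow s_0$ and apply Lebesgue's differentiation theorem. Since $\delta$ is arbitrary, the absolutely continuous part of $e$ has density at least $\kappa\lambda(K(s))$. Adding the atoms gives $\mathcal A_\kappa\le c$. ∎

### B. Lower bound: realizing an itinerary

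**Proposition 2.** *In the setting of Theorem 1, every itinerary started at $(x_0,\mu_0)$ satisfies, for every $r>0$,*

$$\liminf D\log\mathbb P\big(\|m_n-m\|_\infty<r\big)\ge-\mathcal A_\kappa .$$

*Proof.* We use the inequality

$$\mathbb Q(E)\log\frac1{\mathbb P(E)}\le\mathrm{Ent}(\mathbb Q|\mathbb P)+\log2. \tag{10}$$

Suppose a control of mean energy at most $c+o(1)$ produces an event with probability tending to one. By (10), the event has probability at least $e^{-(c+o(1))/D}$ without control. We then say that it *costs* at most $c$.

We construct three kinds of stages. Each estimate holds for every fixed tolerance and every sequence of starting points approaching the initial set of the stage. It therefore holds uniformly over starting points within $o(1)$ of that set, with tolerances that tend to zero slowly. By the strong Markov property, the costs of successive stages add.

*Jump.* To move from $x$ to $y$ at parameter $\mu$, apply a nearly optimal deterministic control for $V_\mu(x,y)$. This takes bounded fast time and costs at most $V_\mu(x,y)+\delta$.

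*Ride.* To follow a branch away from $\Sigma$ for a given slow time, divide that time into finitely many intervals, on each of which one function $\Psi=\Psi_+$ applies. Use $u=-\nabla\Psi$, switched off if the path leaves the neighborhood. By (7),

$$(f+u)\cdot\nabla\Psi\le-\tfrac12|u|^2-\alpha\Psi . \tag{11}$$

The controlled layer flow thus multiplies $\Psi$ by at most $e^{-\alpha}$ per unit time. On the event (6), the noise and the motion of $\mu$ add only $o(1)$ per unit time. So the path stays within $o(1)$ of the branch, and $u=o(1)$.

Apply Lemma 1(c), with this control included in $w_n$. It shows that $m_n$ converges to the solution of the smooth equation $m'=G$ on the branch. Itô's formula and (11) give

$$\mathbb E\,\tfrac12\!\int|u|^2dt\le o(1)+\mathbb E\int\Big[\tfrac D2\Delta\Psi+\varepsilon g\,\partial_\mu\Psi\Big]dt,$$

where both integrals stop when the control is switched off. The integral on the right is bounded and converges in probability. By (8), the ride costs at most $\kappa\int(\lambda+\delta)\,ds$.

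*Passage.* Let $L$ be a passable block over $\bar\mu\in\Sigma$, say with $G(L)>0$. Let $N\subset\mathbb T^d$ be a small neighborhood of $L$, and then let $h$ be small. We claim that, from a suitable point of $N$, the system can pass from $\bar\mu-h$ to $\bar\mu+h$ inside $N$, in slow time $O(h)$ and at cost $O(h)$.

If $L$ is asymptotically stable, start on $L$ and use no control. There is a trapping neighborhood of $L$ inside $N$. By (5) and (6), the path remains in $N$.

Otherwise, ride the continued orbit with $\Psi=\frac M2\,\mathrm{dist}^2$, the distance being taken at fixed $\mu$. Here $|f\cdot\nabla\Psi|\le CM\,\mathrm{dist}^2$ and $|\nabla\Psi|^2=M^2\,\mathrm{dist}^2$. So (11) holds for a large fixed $M$, and the cost per unit slow time is bounded.

In both cases, Lemma 1(c) gives a limiting speed of at least $G(L)/2$. This proves the claim.

*Assembly.* Let $s_0<T$ be a time at which the itinerary meets $\bar\mu\in\Sigma$, and put $K^\pm=K(s_0\pm)$. Remove the part between the nearest times $s^-<s_0<s^+$ at which $|m-\bar\mu|=h$. The blocks at the two loose ends converge to $K^\pm$ as $h\to0$.

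If $m(s^-)=m(s^+)$, join the ends by one jump. Otherwise the itinerary crosses $\bar\mu$, and one of $K^\pm$ is passable. For $K^-\ne K^+$ this follows from (H2). For $K^-=K^+$, the block has recurrence nearby on both sides, so it is not the one-sided exception. Call the passable block $L$. Its drift points in the direction of the crossing. Join the ends by a jump, a passage along $L$, and another jump.

Since $L$ is one of $K^\pm$ and $V$ is continuous, the replacement costs at most $V(K^-,K^+)+\delta$ when $N$ and $h$ are small. If the itinerary meets $\Sigma$ at time $T$, we omit its last piece.

What remains of the itinerary consists of finitely many rides and jumps. The replacements shift time by $O(h)$, so they change the slow path by $O(h)$. The total cost exceeds $\mathcal A_\kappa$ by an arbitrarily small amount. ∎

*Proof of Theorem 1.* Proposition 1, applied along subsequences, gives the upper bound. Proposition 2 gives the lower bound.

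Suppose that $m^{(j)}\to m$ and $J_\kappa(m^{(j)})\le c$. By Proposition 2, balls around $m$ whose radii shrink slowly enough have probability at least $e^{-(c+o(1))/D}$. Proposition 1 then gives $J_\kappa(m)\le c$. The level sets are thus closed and uniformly Lipschitz, hence compact. ∎

## IV. Noise-induced switching

We now turn to exponentially long times. Let $K_*$ be an attracting block with zero drift over $\mu_*\notin\Sigma$. Fix $b>\mu_*$ in the interior of $\mathcal I$, with $b\notin\Sigma$, and let $\tau$ be the first time at which $\mu=b$. Downward escape is covered by the reflection $\mu\mapsto-\mu$.

Call a block *neutral* if it is a limit of blocks outside $\Sigma$ along which $\lambda\to0$. Outside $\Sigma$, these are just the attracting blocks. The following hypothesis says that there is a single well below $b$.

**(H3)** Every neutral block $K\ne K_*$ over a point $\mu\le b$ satisfies $(\mu-\mu_*)\,G(K)<0$.

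There is a neutral block over every $\mu$. Outside $\Sigma$, the stable manifolds of the blocks cover the torus, and those of non-attracting blocks have measure zero. Over $\Sigma$ we take limits.

### A. Escape along unstable branches

Let $U_\kappa\in[0,\infty]$ be the infimum of $\mathcal A_\kappa$ over itineraries of any duration from $K_*$ to the level $b$. This is a shortest path problem on the bifurcation diagram. Each branch is traversed in the direction of its drift at cost $\kappa\lambda\,|d\mu|/|G|$, and each jump costs $V$. By compactness, $U_\kappa$ is finite if some hyperbolic equilibrium or cycle has positive drift over each point of $[\mu_*,b]$.

**Theorem 2.** *Assume (H1)–(H3). Suppose that all blocks over $b$, and all blocks over $\mu_*$ other than $K_*$, have nonzero drift. Let $\varepsilon,D\to0$ with $D/\varepsilon\to\kappa\in(0,\infty)$. For the process started on $K_*$,*

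$$D\log\mathbb E\tau\to U_\kappa ,$$

*and $D\log\tau\to U_\kappa$ in probability.*

*Proof. Step 1: return to the well.* For each open neighborhood $N$ of $K_*$ there is $C_N$ such that

$$(\mu-\mu_*)\,G(K)\le-C_N^{-1}+C_N\lambda(K)$$

for all blocks $K\not\subset N$ over points $\mu\le b$ outside $\Sigma$. Otherwise, a sequence of counterexamples would converge to a neutral block violating (H3).

The left side is the derivative of $\frac12(m-\mu_*)^2$ along an itinerary, and $\int\lambda\,ds\le\mathcal A_\kappa/\kappa$. Hence there is $T(N,c)$ such that every itinerary of that duration, with $m\le b$ and action at most $c$, spends positive time in $N$.

*Step 2: upper bound.* Let $U_\kappa<c$, and take an itinerary of action below $c$, stopped when it first reaches $b$. It arrives with positive drift, so we can prolong it slightly. Proposition 2 holds for all initial points converging to $K_*$. It therefore gives a neighborhood $N$ from which, for large $n$, the level $b$ is reached in bounded slow time with probability at least $e^{-c/D}$.

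From any initial point below $b$, the process enters $N$ or reaches $b$ within slow time $T(N,1)$ with probability at least $1/2$, for large $n$. Otherwise Proposition 1 would produce an itinerary contradicting Step 1. The Markov property gives $\mathbb E\tau\le C\varepsilon^{-1}e^{c/D}$, and $D\log\varepsilon\to0$. Markov's inequality gives the bound in probability.

*Step 3: stability of the barrier.* Let $0<c<U_\kappa$. We claim that, for small $r$, every itinerary that starts on the branch of $K_*$ with $|m-\mu_*|<r$ and reaches $b$ has action above $c$.

Consider the first time at which $|m-\mu_*|=r$. The drift on arrival does not point inward, so the itinerary arrives on the branch of another block $K$ over $\mu_*$. The drift on this branch has constant sign and is bounded away from zero near $\mu_*$.

The earlier jumps contain a chain without repetitions from the branch of $K_*$ to that of $K$. By the continuity of $V$ and the triangle inequality, they cost at least $V(K_*,K)-o(1)$ as $r\to0$. Replace this initial part by a jump from $K_*$ to $K$ and a ride of cost $O(r)$. The new itinerary starts on $K_*$, and its action exceeds the old one by at most $o(1)$. This proves the claim.

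*Step 4: lower bound.* Choose $N$ containing only blocks of the kind considered in Step 3, and put $T=T(N,c)$. By Steps 1 and 3, no itinerary of action at most $c$ satisfies $m\le b$ on $[0,T]$ and reaches $b$ during $[T,2T]$. Proposition 1 gives

$$\mathbb P(T\le\varepsilon\tau\le2T)\le e^{-(c-o(1))/D},$$

uniformly over initial points below $b$. From $K_*$, the same bound holds for $\mathbb P(\varepsilon\tau\le T)$. By the Markov property, $\mathbb P(\varepsilon\tau\le kT)\le k\,e^{-(c-o(1))/D}$ for all $k$. This proves the lower bound in probability, and hence in mean. ∎

### B. Escape against all branches

If all blocks over some point of $(\mu_*,b)$ have negative drift, no itinerary reaches $b$. The noise must then deform the fast motion throughout a time of order $1/\varepsilon$. Its cost per unit increase of $\mu$ is

$$p(\mu)=\inf_\gamma\frac{\frac12\oint|\dot\gamma-f(\gamma,\mu)|^2dt}{\oint g(\gamma,\mu)\,dt}, \tag{12}$$

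where $\gamma$ ranges over smooth periodic curves in $\mathbb T^d$, including constant ones, for which the denominator is positive.

**Theorem 3.** *Assume (H1) and (H3). Suppose that $\max_xg(x,\mu)>0$ on $[\mu_*,b]$, and that only finitely many blocks over this interval have zero drift. Let $\varepsilon,D\to0$ in any manner. For the process started at $\mu_*$,*

$$\varepsilon D\log\mathbb E\tau\to S=\int_{\mu_*}^bp(\mu)\,d\mu .$$

*Moreover, $S>0$ if and only if all blocks over some $\mu\in(\mu_*,b)$ have negative drift.*

*Proof. Step 1: steering.* Let $[a,b]$ be any interval on which $\max_xg>0$, and let $\delta>0$. We claim that, from any initial point with $\mu_0\in[a,b]$, the process reaches $b$ in bounded slow time, before $\mu_0-\delta$, with probability at least

$$\exp\Big[-\frac1{\varepsilon D}\Big(\int_{\mu_0}^bp\,d\mu+\delta\Big)\Big] \tag{13}$$

for large $n$.

The function $p$ is bounded and upper semicontinuous on $[a,b]$, so its upper Darboux sums converge to its integral. We can therefore partition $[a,b]$ and choose one curve $\gamma_j$ on each subinterval so that the integral of the ratios in (12) exceeds $\int p$ by less than $\delta/2$. We use the last curve slightly beyond $b$.

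Let $\gamma(t)$ start at the initial point and run along each $\gamma_j$ for the time that the averaged slow equation needs to cross the corresponding subinterval. Use unit times for the connections. The control $u=\dot\gamma-y-f(x,\mu)$ produces $x=\gamma+y$, where

$$dy=-y\,dt+\sqrt D\,dB,\qquad y(0)=0.$$

We have $\mathbb E|y|^2=O(D)$ at all times. Gronwall's inequality and periodic averaging show that $m_n$ converges in probability to the increasing averaged solution. They also show that $\varepsilon\,\mathbb E\frac12\int|u|^2$ converges to the integral of the chosen ratios. Both limits are uniform in the initial point, and (10) proves (13).

An equilibrium or cycle with positive drift gives $p=0$. By (H3), $p$ therefore vanishes below $\mu_*$. Repeating the trial (13) gives $\limsup\varepsilon D\log\mathbb E\tau\le S$.

*Step 2: a supermartingale.* Let $\mathcal O$ be the open set of $\mu\in(\mu_*,b)$ over which all drifts are negative. On $(\mu_*,b)\setminus\mathcal O$ we have $p=0$, with finitely many exceptions. Put

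$$H(\mu,q)=\sup_\gamma\big\langle qg-\tfrac12|\dot\gamma-f|^2\big\rangle_\gamma,$$

where the brackets denote the time average along a periodic curve. This is Mañé's critical value. By Theorem A of [17], applied to the Lagrangian $\frac12|\dot x-f|^2-qg$,

$$H(\mu,q)=\inf_{w\in C^\infty(\mathbb T^d)}\max_x\big[\tfrac12|\nabla w|^2+f\cdot\nabla w+qg\big]. \tag{14}$$

For $\mu\in\mathcal O$, we have $H(\mu,q)<0$ for all small $q>0$. Otherwise there would be periodic curves with $\langle|\dot\gamma-f|^2\rangle\to0$ and $\liminf\langle g\rangle\ge0$. A limit $\nu$ of their occupation measures satisfies $\int f\cdot\nabla\phi\,d\nu=0$ for all smooth $\phi$. It is thus invariant and has nonnegative drift, which is impossible.

It follows that $p>0$ on $\mathcal O$, which proves the last assertion of the theorem. Since $H$ is convex in $q$ and $H(\mu,p(\mu))\le0$, we also have $H(\mu,q)<0$ for $0<q<p(\mu)$.

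Let $[l,r]\subset\mathcal O$. Near each of its points, (14) provides $w$ and a constant $q>p-\delta$ for which the bracket is strictly negative. The bracket is convex in $(q,w)$. A partition of unity in $\mu$ thus gives smooth $q(\mu)\ge p(\mu)-\delta$ and $w(x,\mu)$ for which it is at most $-c_0<0$ on $[l,r]$. Put

$$X=\exp\Big[\frac1D\Big(\frac1\varepsilon\int^\mu q+w\Big)\Big].$$

The drift of $X$ is at most $D^{-1}X\,[-c_0+O(D+\varepsilon)]<0$. By optional stopping, from $\mu=l+h$ the probability of reaching $r$ before $l$ is at most

$$\exp\Big[-\frac1{\varepsilon D}\Big(\int_{l+h}^r(p-\delta)\,d\mu-O(\varepsilon)\Big)\Big]. \tag{15}$$

*Step 3: combining the barriers.* If $S=0$, the lower bound follows from $\tau\ge1$. Otherwise choose disjoint intervals $[l_j,r_j]\subset\mathcal O$, $j=1,\dots,k$, in increasing order, that carry almost all of $\int p$. Then take $h$ and $\delta$ small, with $\delta<h$.

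Consider an excursion that starts at $l_1+h$ and ends at $l_1$. An *attempt* on interval $j$ starts at $l_j+h$ and ends at $l_j$ or $r_j$. Its probability of success is bounded by (15).

By (H3), the downward analogue of $p$ vanishes on $[l_1,b]$. So, after a failed attempt, the reflected form of (13) shows that the excursion ends before the next attempt with probability at least $e^{-\delta/(\varepsilon D)}$. Given that the excursion reaches $r_{j-1}$, the mean number of attempts on interval $j$ is therefore at most $e^{\delta/(\varepsilon D)}$.

By induction on $j$, an excursion reaches $r_k$ with probability at most $e^{k\delta/(\varepsilon D)}$ times the product of the bounds (15). Excursions start at least one time unit apart. For every $S'<S$ we thus obtain

$$\mathbb P(\tau\le t)\le(t+1)\,e^{-S'/(\varepsilon D)}$$

for large $n$. This proves the lower bound. ∎

### C. Stochastic bursting of the active rotator

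Let $0<I_0<1$, $\eta>0$ and $\mathcal I=[-I_0/2,\,2\eta+1]$. Write $I=I_0+\mu$ and $\mu_c=1-I_0$. For $\mu<\mu_c$, the layer equation has one stable and one unstable equilibrium. For $\mu>\mu_c$ it has a periodic rotation. At $\mu_c$ the only block is the whole circle, which is passable.

For the feedback (2), all blocks over $\mu$ have the same drift, namely the function found in [1]:

$$F(\mu)=-\mu+\eta\Big(1-I+\sqrt{\max(I^2-1,0)}\Big).$$

Since $F(\mu_c)=-\mu_c\ne0$, hypotheses (H1) and (H2) hold, and $m'=F(m)$ has unique solutions. Theorem 1 therefore justifies this reduced equation across the transition between rest and rotation. For $D=O(\varepsilon)$ and $\mu_0\ne\mu_c$, a fixed deviation from it on $[0,T]$ eventually has probability below $e^{-c/D}$, for every $c$.

For $\eta>\eta_{\rm sn}=1-I_0+\sqrt{2(1-I_0)}$, the function $F$ has three zeros, with $0<\mu_1<\mu_c<\mu_2<\mu_3<2\eta$ [1]. The outer two are the stable rest state and the stable rotation. Let $\tau_\uparrow$ be the time from the rest state to a fixed level in $(\mu_2,\mu_3)$. Let $\tau_\downarrow$ be the time from the rotation to a fixed level in $(\mu_1,\mu_2)$.

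By Appendix B, the upward and downward versions of (12) are

$$p_\pm(\mu)=\max\Big\{q\ge0:\ f^2\mp2qg\ge0\text{ for all }\varphi,\ \ \int_0^{2\pi}\!\sqrt{f^2\mp2qg}\;d\varphi\ge2\pi I\Big\}. \tag{16}$$

**Corollary 1.** *For the model (2) with $0<I_0<1$ and $\eta>\eta_{\rm sn}$, as $\varepsilon,D\to0$ in any manner,*

$$\varepsilon D\log\mathbb E\tau_\uparrow\to S_\uparrow=\int_{\mu_1}^{\mu_2}p_+\,d\mu>0,\qquad \varepsilon D\log\mathbb E\tau_\downarrow\to S_\downarrow=\int_{\mu_2}^{\mu_3}p_-\,d\mu>0 .$$

*There is a unique gain $\eta_{\rm b}\in(\eta_{\rm sn},\infty)$ such that $S_\uparrow>S_\downarrow$ for $\eta<\eta_{\rm b}$ and $S_\uparrow<S_\downarrow$ for $\eta>\eta_{\rm b}$.*

*Proof.* For the lower bounds, apply Theorem 3 with a target inside the well, and let the target tend to $\mu_2$. The upper bounds follow by repeating the trial (13), because $p_+=0$ where $F>0$ and $p_-=0$ where $F<0$.

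The function $g$ is nondecreasing in $\eta$. By (12), $p_+$ is nonincreasing and $p_-$ is nondecreasing in $\eta$. As $\eta$ grows, the interval $(\mu_1,\mu_2)$ shrinks strictly and $(\mu_2,\mu_3)$ expands strictly. Hence $S_\uparrow$ decreases strictly and $S_\downarrow$ increases strictly. The second interval collapses as $\eta\downarrow\eta_{\rm sn}$, and the first as $\eta\to\infty$. So $S_\uparrow-S_\downarrow$ changes sign exactly once. ∎

In the joint limit at fixed gain, the balanced switching reported in [1] can thus occur only at $\eta_{\rm b}$.

The equality of the drifts on the two equilibria is a special feature of (2). To remove it, we shift the phase of the feedback, as in [12]:

$$g=-\mu+\eta(1-\cos\varphi),\qquad 1-I_0<\eta<\frac{1-I_0^2}{2I_0}. \tag{17}$$

The unstable equilibrium has exponent $\lambda(\mu)=\sqrt{1-I^2}$. The drifts on the stable equilibrium, the unstable equilibrium and the rotation are

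$$G_{\rm s}=\eta-\mu-\eta\lambda,\qquad G_{\rm u}=\eta-\mu+\eta\lambda,\qquad G_{\rm r}=\eta-\mu .$$

The function $G_{\rm s}$ is strictly convex, and it is positive for $\mu\le0$ and at $\mu_c$. Its minimum is $\eta+I_0-\sqrt{1+\eta^2}<0$. So it has two zeros $0<\mu_1<\mu_2<\mu_c$, and the rest state at $\mu_1$ coexists with a stable rotation at $\mu_3=\eta$. We define $\tau_\uparrow$ and $\tau_\downarrow$ as before. Now $G_{\rm u}>0$ throughout, so the unstable branch leads out of the rest state's well.

**Corollary 2.** *For the feedback (17) with $0<I_0<1$, put*

$$V(\mu)=4\big(\sqrt{1-I^2}-I\arccos I\big),\qquad \Lambda=\int_{\mu_1}^{\mu_2}\frac{\lambda(\mu)\,d\mu}{\eta-\mu+\eta\lambda(\mu)} .$$

*If $\varepsilon,D\to0$ with $D/\varepsilon\to\kappa\in(0,\infty)$, then*

$$\log\mathbb E\tau_\uparrow\sim\frac{V(\mu_1)}D+\frac\Lambda\varepsilon,\qquad \log\mathbb E\tau_\downarrow\sim\frac1{\varepsilon D}\int_{\mu_2}^{\eta}p_-\,d\mu ,$$

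*and the last integral is positive.*

*Proof.* The barrier from the stable to the unstable equilibrium is $2\int(\sin\varphi-I)\,d\varphi$ over the short arc between them. This equals $V(\mu)$, which decreases in $\mu$.

An itinerary from the rest state to $b\in(\mu_1,\mu_2)$ must first jump at $\mu_1$. It can increase $m$ within $(\mu_1,b)$ only on the unstable branch. Hence

$$U_\kappa=V(\mu_1)+\kappa\int_{\mu_1}^b\frac{\lambda}{G_{\rm u}}\,d\mu.$$

Theorem 2, with $b\uparrow\mu_2$, gives the lower bound on $\mathbb E\tau_\uparrow$.

For the upper bound, start anywhere with $\mu\le\mu_2+\delta$. Fall to the stable branch at no cost and, if necessary, ride it up to $\mu_1-\delta$. Jump to the unstable branch and ride it to $\mu_2+\delta$. Then fall back, and follow the attracting blocks past the target. This itinerary has bounded duration and action at most $V(\mu_1)+\kappa\Lambda+O(\delta)$, so Proposition 2 applies.

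Between $\mu_2+\delta$ and the target, all drifts are positive. By Lemma 1(c), the target is reached from there in bounded slow time with probability tending to one. Both bounds are uniform by compactness, and the Markov property gives the upper bound.

Finally, all drifts over $(\mu_2,\eta)$ are positive. The assertion on $\tau_\downarrow$ therefore follows as in Corollary 1. ∎

## V. Discussion and outlook

When $D$ and $\varepsilon$ are comparable and (H1) and (H2) hold, large deviations at speed $1/D$ are determined by three quantities on the bifurcation diagram: the drifts $G$, the barriers $V$ and the exponents $\lambda$. All three are computed from the layer equation, without solving a Fokker–Planck equation.

The term $\Lambda/\varepsilon$ in Corollary 2 does not depend on the noise. An expansion in $D$ at fixed $\varepsilon$ would assign such a term to the prefactor, although here it is as large as the barrier term. It also differs from the Onsager–Machlup term $\frac12\operatorname{div}f$ used in [11]. That term describes tubes that shrink at fixed noise. In tubes much wider than $\sqrt D$, contracting directions contribute nothing and expanding directions contribute their full exponent.

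The proof of Theorem 1 uses the dimension of $\mu$ only at the points of $\Sigma$. It therefore also applies to several slow variables when there are no bifurcations. We have not treated bifurcations with several slow variables, chaotic fast dynamics, or the noise in the slow variable proposed in [1]. When $S=0$ and $D/\varepsilon$ tends to zero or infinity, we have not determined the leading order of the escape exponent.

## Appendix A: Construction of the local functions

We prove Lemma 2. The construction is a periodic form of minimum-energy stabilization in linear control, where the sum of the unstable exponents is known to be the least power needed [18].

Let $\gamma(t)$ run along $K$, with $\gamma$ constant for an equilibrium, and put $A(t)=\partial_xf(\gamma(t),\mu)$. Suppose that $\Psi$ vanishes to second order on the branch, and let $P(t)$ be its Hessian in $x$ at $\gamma(t)$. Differentiating twice shows that the Hessians of $f\cdot\nabla\Psi$ and $\frac12|\nabla\Psi|^2$ at $\gamma(t)$ are

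$$\dot P+PA+A^{\sf T}P\qquad\text{and}\qquad P^2. \tag{A1}$$

*A Riccati solution.* Let $z=Z(t)y$ be real Floquet coordinates for the unstable part of $\dot y=Ay$. Thus $Z$ has full row rank, its kernel is the tangent space of the stable manifold of $K$, and $\dot Z+ZA=LZ$. The constant matrix $L$ has spectrum in the open right half-plane, and $\operatorname{tr}L=\lambda(K)$. After one period, $Z$ is multiplied by a constant involution commuting with $L$. Define

$$C(t)=\int_0^\infty e^{-Lr}Z(t+r)Z(t+r)^{\sf T}e^{-L^{\sf T}r}dr,\qquad P=Z^{\sf T}C^{-1}Z .$$

For an attracting block, put $P=0$. The matrix $P$ is a function on $K$, it is nonnegative, and $\ker P=\ker Z$. Integration by parts gives $\dot C=LC+CL^{\sf T}-ZZ^{\sf T}$. Consequently,

$$\dot P+PA+A^{\sf T}P=P^2,\qquad \operatorname{tr}P=2\operatorname{tr}L-\frac d{dt}\log\det C . \tag{A2}$$

In particular, $\frac12\int\operatorname{tr}P\,d\nu_K=\lambda(K)$.

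*The function $\Psi_-$.* The local stable manifolds of the blocks of the branch form a smooth submanifold $\mathcal W$ of $\mathbb T^d\times\mathcal I$. In a tubular neighborhood, choose $\Psi_0\ge0$ vanishing to second order on $\mathcal W$, with Hessian $P$ along $K$.

Since $f$ is tangent to $\mathcal W$, both $f\cdot\nabla\Psi_0$ and $\frac12|\nabla\Psi_0|^2$ vanish to second order on $\mathcal W$. By (A1) and (A2), their transverse Hessians agree along $K$ and are positive definite. So, for small $\theta>0$,

$$f\cdot\nabla\Psi_0\ge\big(1-\tfrac\theta2\big)\tfrac12|\nabla\Psi_0|^2$$

on a neighborhood of $K$. Then $\Psi_-=(1-\theta)\Psi_0$ satisfies (7) with $\alpha=\theta/2$.

*The function $\Psi_+$.* Let $\Pi(t)$ be the invariant projection onto the contracting Floquet subspace, and let $\Phi$ be the propagator of $\dot y=Ay$. Define the symmetric matrix $P_1$ by

$$y^{\sf T}P_1(t)\,y=\int_0^\infty|\Phi(t+r,t)\,\Pi(t)y|^2dr .$$

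Then $\dot P_1+P_1A+A^{\sf T}P_1=-\Pi^{\sf T}\Pi$, and $|P_1y|$ is bounded by a constant times $|\Pi y|$.

Choose $\Psi_+$ vanishing to second order on the branch, with Hessian $(1+\theta)P+\theta^2P_1$ along $K$. This Hessian is positive definite transversally to $K$. By (A1) and (A2), the Hessian of $f\cdot\nabla\Psi_+-\frac12|\nabla\Psi_+|^2$, evaluated on $y$, is at most

$$-\theta|Py|^2-\theta^2|\Pi y|^2+c_1\theta^2|Py|\,|\Pi y| ,$$

with $c_1$ independent of $\theta\le1$. For small $\theta$ this form is negative definite transversally to $K$. Taylor's formula gives the second inequality in (7), after decreasing $\alpha$.

Finally, $\frac12\int\Delta\Psi_\pm\,d\nu_K=\lambda(K)+O(\theta)$. Taking $\theta$ small and using continuity along the branch gives (8). ∎

## Appendix B: Explicit form of the cost on the circle

We derive (16) for $p_+$. The formula for $p_-$ follows on replacing $g$ by $-g$.

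For $q\ge0$, put $Y=f^2-2qg$. By (12), $q\le p_+$ holds exactly when

$$\oint\Big[\tfrac12\dot\gamma^2+\tfrac12Y(\gamma)-f(\gamma)\dot\gamma\Big]dt\ge0$$

for all periodic curves. Constant curves force $Y\ge0$. Under this condition, the integrand is at least $|\dot\gamma|\sqrt Y-f\dot\gamma$. For a curve of winding number $k$, the integral is therefore at least

$$|k|\int_0^{2\pi}\sqrt Y\,d\varphi-2\pi kI .$$

For $k=1$, this bound is approached by the curves $\dot\gamma=\sqrt{Y(\gamma)+\delta}$ as $\delta\to0$. Since $I>0$, the two conditions in (16) are necessary and sufficient.
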